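# The exact inertial threshold of the forward-backward penalty scheme for affine monotone inclusions with power-law parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Nguyen proved weak ergodic convergence of an inertial forward-backward penalty scheme for step sizes in $\ell^2\setminus\ell^1$ and inertial parameters below $1/3$. We determine how far this bound can be raised when the operators are affine, the inertial parameter $\alpha$ is constant, and the step sizes and penalty parameters are $\lambda n^{-a}$ and $\beta n^b$, with $1/2<a\le1$ and $1-a<b\le a$. The threshold is the root $\alpha^*(a)$ of an explicit equation, and it increases from $1/3$ to $1/2$ as $a$ goes from $1/2$ to $1$. For $\alpha^*(a)<\alpha<1$ we give a strongly monotone linear equation on which, for generic starting points, the iterates and their averages grow exponentially along subsequences. For $\alpha<\alpha^*(a)$ we prove weak ergodic convergence for every solvable affine problem satisfying the usual maximality and Fitzpatrick hypotheses, provided that $\lambda\beta$ is small enough when $b=a$. The case $\alpha=\alpha^*(a)$ is not decided.

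**Keywords.** maximally monotone operator, penalty scheme, inertial algorithm, sharp threshold, conformal mapping

**AMS subject classification.** 47H05, 65K05, 65L20

## 1 Introduction and preliminaries

### 1.1 Motivation and problem formulation

Penalty schemes solve, without projecting onto the constraint set, inclusions of the form

$$0\in Ax+Dx+N_M(x).\tag{1.1}$$

Here $A$ is maximally monotone on a real Hilbert space $\mathcal H$, $D$ is cocoercive, and $M$ is the zero set of a $\mu$-cocoercive operator $B$. These schemes originate in the multiscale dynamics of [3] and their discretization in [4]. The formulation (1.1) and its analysis through the Fitzpatrick function come from [8], and an inertial scheme of Tseng's type was given in [9]. Boţ and Nguyen [10] studied the iteration

$$x_{n+1}=J_{\lambda_nA}\big(x_n-\lambda_nDx_n-\lambda_n\beta_nBx_n+\alpha_n(x_n-x_{n-1})\big).\tag{1.2}$$

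Their Theorem 2.8 gives weak convergence of the weighted averages, and strong convergence of the iterates if $A$ is strongly monotone. It requires $(\lambda_n)\in\ell^2\setminus\ell^1$, nondecreasing $\alpha_n\le\alpha<1/3$, and a condition which forces $\sup_n\lambda_n\beta_n<\mu(1-3\alpha)$.

The constant $1/3$ goes back to Alvarez and Attouch [1], and it is still the bound in the recent penalty method of [18]. More inertia is known to be admissible after modifying the method, for instance by under-relaxation [2, 13] or Yosida regularization [5]. With constant steps and $D=B=0$, the bound cannot be raised even for a skew matrix in the plane, as (1.6) below shows. For $\alpha=1/3$ this constant-step iteration is the two-step backward differentiation formula, whose stability theory is classical [12].

The steps in (1.2), however, tend to zero. We show that for affine problems their rate of decay determines the admissible inertia. For $0<\alpha<1$ and $s\ge0$ put

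$$m_\alpha(t):=\frac{2\alpha(1+\cos t)}{1-2\alpha\cos t+\alpha^2},\qquad \Phi_s(\alpha):=\frac1{2\pi}\int_0^\pi m_\alpha(t)^s\,dt,$$

and define $\alpha^*(a)$ by

$$\Phi_{1/a}\big(\alpha^*(a)\big)=1.\tag{1.3}$$

This function increases strictly from $\alpha^*(1/2)=1/3$ to $\alpha^*(1)=1/2$. Numerically, $\alpha^*(2/3)\approx0.387$. We take $\alpha_n\equiv\alpha\in[0,1)$, $\lambda_n=\lambda n^{-a}$ and $\beta_n=\beta n^b$, where $1/2<a\le1$ and $1-a<b\le a$.

In Section 2 we prove that both conclusions of [10, Theorem 2.8] fail for $\alpha>\alpha^*(a)$, on one fixed linear equation. In Section 3 we prove that this example is optimal. For $\alpha<\alpha^*(a)$, both conclusions hold for all affine problems satisfying the hypotheses of [10], with a restriction on $\lambda\beta$ only when $b=a$. The operator $A$ may be unbounded or set-valued, and no symmetry or commutativity of $A$, $D$, $B$ is assumed. We are not aware of an earlier result in which the threshold (1.3) appears.

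The mechanism is the following. When $\alpha>1/3$, a high frequency of $A$ is first damped and later, once the steps have become small, amplified. The two effects balance at $\alpha^*(a)$. This is a form of delayed loss of stability, known from dynamic bifurcation theory [6, 14].

Since $B$ and $D$ mix the frequencies of $A$, the convergence proof cannot treat them one at a time. Instead we substitute a conformal map into the generating function of the iterates and derive an energy estimate for the new coefficients. Such substitutions, known as generalized Euler methods, were used for stationary linear iterations in [16]. Energy estimates based on symbols with positive real part are familiar from multistep methods [15]. Our task is to make these tools work with vanishing steps and a penalty term, up to the exact threshold.

### 1.2 Notations and preliminaries

For monotone operator theory we refer to [7]. We write $\operatorname{Gr}$, $\operatorname{Ran}$ and $\operatorname{Zer}$ for the graph, range and zero set of an operator, and $J_A=(\mathrm{Id}+A)^{-1}$. The normal cone and support function of $M$ are $N_M$ and $\sigma_M$. An operator $B$ is $\mu$-cocoercive if $\langle x-y,Bx-By\rangle\ge\mu\|Bx-By\|^2$ for all $x,y$. Its Fitzpatrick function is

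$$\varphi_B(u,p)=\sup_{x\in\mathcal H}\{\langle u,Bx\rangle+\langle x,p\rangle-\langle x,Bx\rangle\}.$$

The weighted averages of $(x_n)$ are

$$\bar x_n:=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k,\qquad\tau_n:=\sum_{k=1}^n\lambda_k.$$

The next two results are standard, see [10, Lemmas 1.1 and 1.2].

**Lemma 1.1 (Opial–Passty).** *Let $\tau_n\to+\infty$ and $\varnothing\ne Z\subseteq\mathcal H$. Suppose that $\|x_n-u\|$ converges for each $u\in Z$ and that $Z$ contains all weak sequential cluster points of $(\bar x_n)$. Then $(\bar x_n)$ converges weakly to a point of $Z$.*

**Lemma 1.2.** *Let $0\le\alpha<1$, and let $(d_n)$, $(e_n)$, $(\delta_n)$ be nonnegative sequences with $(\delta_n)\in\ell^1$ and $d_{n+1}-d_n+e_n\le\alpha(d_n-d_{n-1})+\delta_n$. Then $(d_n)$ converges and $(e_n)\in\ell^1$.*

Let $\mathbb D$ be the open unit disc. For a formal power series $G$ with coefficients $[G]_k$ in $\mathbb R$ or $\mathcal H$, put $\|G\|_2^2:=\sum_k\|[G]_k\|^2$. We use two facts from complex analysis.

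**(F1)** A conformal map of $\mathbb D$ onto the interior of an analytic Jordan curve extends to an injective holomorphic function on a neighbourhood of $\overline{\mathbb D}$ [17, Section 3.1].

**(F2)** If $\phi\colon\mathbb D\to\mathbb D$ is holomorphic and $\phi(0)=0$, then $\|G\circ\phi\|_2\le\|G\|_2$. This is Littlewood's subordination theorem [11, Theorem 1.7], applied to each coordinate in an orthonormal basis.

Throughout, $P(w):=(1-w)(1-\alpha w)$, so that

$$P(e^\xi)=-(1-\alpha)\xi+\tfrac12(3\alpha-1)\xi^2+O(|\xi|^3)\quad\text{as }\xi\to0.\tag{1.4}$$

For $0<\alpha<1$ let $\zeta_*:=(1-\alpha)^2/(4\alpha)$. On the strip $-1<\operatorname{Re}\zeta<\zeta_*$, the roots of $(1+\zeta)r^2-(1+\alpha)r+\alpha=0$ are the holomorphic functions

$$r_\pm(\zeta)=\frac{1+\alpha\pm\sqrt{(1-\alpha)^2-4\alpha\zeta}}{2(1+\zeta)}.\tag{1.5}$$

The square root has positive real part, hence $|r_+|>|r_-|>0$. Moreover, $P(1/r_\pm(\zeta))=-\zeta$. For $\theta>0$ put $\rho(\theta):=|r_+(i\theta)|$. The point

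$$\frac1{r_+(i\theta)}=\frac{1+\alpha-\sqrt{(1-\alpha)^2-4i\alpha\theta}}{2\alpha}$$

lies in the upper half-plane. Its principal logarithm $\xi(\theta)$ has real part $-\log\rho(\theta)$. By (1.4), as $\theta\to0$,

$$\xi(\theta)=\frac{i\theta}{1-\alpha}+O(\theta^2),\qquad\log\rho(\theta)=\frac{3\alpha-1}{2(1-\alpha)^3}\,\theta^2+O(\theta^3).\tag{1.6}$$

**Lemma 1.3.** *The following statements hold.*

(i) *For $a\in[1/2,1]$, equation (1.3) has a unique solution in $(0,1)$. The function $\alpha^*$ is continuous and strictly increasing, with $\alpha^*(1/2)=1/3$ and $\alpha^*(1)=1/2$.*

(ii) *For $a\in(1/2,1]$, $s=1/a$ and $0<\alpha<1$, the integral*

$$I(\alpha):=s\int_0^\infty\frac{\log\rho(\theta)}{\theta^{1+s}}\,d\theta=\int_0^\infty\log\rho(u^{-a})\,du$$

*converges absolutely and has the sign of $\alpha-\alpha^*(a)$.*

*Proof.* The numbers $u_\pm=(1+i\theta)r_\pm(i\theta)$ have sum $1+\alpha$ and product $\alpha(1+i\theta)$. Therefore

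$$(u_+-e^{it}u_-)(u_+-e^{-it}u_-)=|1-\alpha e^{it}|^2\big(1-i\theta m_\alpha(t)\big).$$

The mean of $\log|u-e^{it}v|$ over a period is $\log\max\{|u|,|v|\}$. Taking logarithms of moduli and averaging thus gives

$$\log\rho(\theta)=\frac1{4\pi}\int_0^\pi\log\big(1+\theta^2m_\alpha(t)^2\big)\,dt-\frac12\log(1+\theta^2).\tag{1.7}$$

(i) The Poisson formula yields $\Phi_1(\alpha)=\alpha/(1-\alpha)$. Comparing (1.6) with (1.7) yields $\Phi_2(\alpha)=1+(3\alpha-1)/(1-\alpha)^3$.

Since $m_\alpha(t)=2(1+\cos t)/(\alpha+\alpha^{-1}-2\cos t)$, the jointly continuous function $\Phi_s(\alpha)$ is strictly increasing in $\alpha$ for $s\in[1,2]$. It tends to $0$ as $\alpha\to0$. By Hölder's inequality and the formula for $\Phi_1$, it tends to $+\infty$ as $\alpha\to1$. This gives existence, uniqueness, continuity and the two endpoint values.

Finally, $\Phi_s(\alpha)$ is convex in $s$ and $\Phi_0=1/2$. Hence $\Phi_s(\alpha)=1$ implies $\Phi_{s'}(\alpha)>1$ for $s'>s$, so $\alpha^*$ is strictly increasing.

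(ii) For $1\le s<2$ the number $c_s=\frac s2\int_0^\infty\log(1+\theta^2)\theta^{-1-s}d\theta$ is positive and finite. Integrating the two terms of (1.7) separately and rescaling $\theta$, we obtain $I(\alpha)=c_s(\Phi_s(\alpha)-1)$. ∎

## 2 The affine inclusion problem and the lower bound

We work in the following setting.

**Problem 2.1.** *Let $A\colon\mathcal H\rightrightarrows\mathcal H$ be maximally monotone, with $\operatorname{Gr}A$ an affine subspace of $\mathcal H\times\mathcal H$. Let $D,B\colon\mathcal H\to\mathcal H$ be affine and cocoercive with constants $\eta>0$ and $\mu>0$, and let $M:=\operatorname{Zer}B\ne\varnothing$. Find a point of $Z:=\operatorname{Zer}(A+D+N_M)$.*

**Algorithm 2.2.** *Fix $0\le\alpha<1$, $\lambda,\beta>0$, $1/2<a\le1$ and $1-a<b\le a$. Put $\lambda_n=\lambda n^{-a}$ and $\beta_n=\beta n^b$. Given $x_0,x_1\in\mathcal H$, define for $n\ge1$*

$$x_{n+1}:=J_{\lambda_nA}\big(x_n-\lambda_nDx_n-\lambda_n\beta_nBx_n+\alpha(x_n-x_{n-1})\big).$$

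**Hypotheses 2.3.** *These are the hypotheses of [10]:*

$(\mathrm H_1)$ *$A+N_M$ is maximally monotone and $Z\ne\varnothing$;*

$(\mathrm H_2)$ *for each $p\in\operatorname{Ran}N_M$,*

$$\sum_{n\ge1}\lambda_n\beta_n\Big[\sup_{u\in M}\varphi_B\Big(u,\frac p{\beta_n}\Big)-\sigma_M\Big(\frac p{\beta_n}\Big)\Big]<+\infty.$$

The terms of this series are nonnegative. If $B$ is the gradient of $\frac12\operatorname{dist}(\cdot,M)^2$, the bracket is at most $\|p\|^2/(2\beta_n^2)$, and $(\mathrm H_2)$ follows from $a+b>1$. From now on, $s:=1/a$.

The lower bound rests on an estimate for slowly varying products of the matrices

$$T(\zeta):=\begin{pmatrix}\frac{1+\alpha}{1+\zeta}&\frac{-\alpha}{1+\zeta}\\[2pt]1&0\end{pmatrix},$$

whose eigenvalues are $r_\pm(\zeta)$. We equip $\mathbb C^2$ with the maximum norm.

**Lemma 2.4.** *Let $0<\alpha<1$, $\Theta>0$ and $\mathcal R:=\{\zeta:0\le\operatorname{Re}\zeta\le\zeta_*/2,\ 0\le\operatorname{Im}\zeta\le\Theta\}$. There are $c,\delta>0$ such that*

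$$\|T(\zeta_K)\cdots T(\zeta_1)\|\ge c\prod_{n=1}^K|r_+(\zeta_n)|$$

*whenever $\zeta_1,\dots,\zeta_K\in\mathcal R$ satisfy $\max_n|\zeta_{n+1}-\zeta_n|\le\delta$ and $\sum_n|\zeta_{n+1}-\zeta_n|\le2\Theta$.*

*Proof.* Let $V(\zeta)$ be the matrix with columns $(r_\pm(\zeta),1)^\top$, so that $T=V\operatorname{diag}(r_+,r_-)V^{-1}$. On $\mathcal R$, both $V$ and $V^{-1}$ are bounded and Lipschitz, and $|r_-|\le\kappa|r_+|$ for some $\kappa<1$. Put $\zeta_{K+1}:=\zeta_K$. For a constant $C$ and small $\delta$,

$$\epsilon_n:=\|V(\zeta_{n+1})^{-1}V(\zeta_n)-\mathrm{Id}\|\le C|\zeta_{n+1}-\zeta_n|\le\frac{1-\kappa}2.$$

Define $v_n=(v_n^+,v_n^-)^\top$ by $v_1=(1,0)^\top$ and $v_{n+1}=V(\zeta_{n+1})^{-1}T(\zeta_n)V(\zeta_n)v_n$. If $|v_n^-|\le|v_n^+|$, then

$$|v_{n+1}^+|\ge(1-\epsilon_n)|r_+(\zeta_n)||v_n^+|\ge(\kappa+\epsilon_n)|r_+(\zeta_n)||v_n^+|\ge|v_{n+1}^-|.$$

By induction these inequalities hold for all $n\le K$. The claim follows, because $\prod_n(1-\epsilon_n)\ge e^{-4C\Theta}$. ∎

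**Theorem 2.5.** *Regard $\mathcal H=\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space. Let $D=B=0$ and define, on its maximal domain,*

$$(Ax)_j:=(1+ij)x_j,\qquad j\ge1.$$

*Then $A$ is linear, maximally monotone and $1$-strongly monotone, Hypotheses 2.3 hold, and $Z=\{0\}$. If $\alpha^*(a)<\alpha<1$, there are $c>0$ and a dense $G_\delta$ set of pairs $(x_0,x_1)$ for which Algorithm 2.2 satisfies*

$$\sup_ne^{-cn}\|\bar x_n\|=\sup_ne^{-cn}\|x_n\|=+\infty.$$

*Proof.* We have $\langle Ax,x\rangle=\|x\|^2$, and $\mathrm{Id}+A$ is surjective. Since $M=\mathcal H$ and $N_M\equiv\{0\}$, the first assertions follow.

**Step 1: growth in one coordinate.** By Lemma 1.3, $I(\alpha)>0$. We can therefore choose $0<u_1<1<u_2$ with

$$J:=\int_{u_1}^{u_2}\log\rho(u^{-a})\,du-\int_0^{u_1}\log\frac{5u^{-a}}\alpha\,du>0.$$

For a large integer $j$ put

$$\omega=(\lambda j)^s,\qquad n_1=\lceil u_1\omega\rceil,\qquad n_2=\lfloor u_2\omega\rfloor,\qquad\Theta=u_1^{-a}.$$

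In the $j$-th coordinate, the algorithm maps $(x_n,x_{n-1})$ to $(x_{n+1},x_n)$ by the matrix $T(\zeta_n)$, where

$$\zeta_n=\lambda_n(1+ij)=\lambda_n+i\theta_n,\qquad\theta_n=(n/\omega)^{-a}.$$

For $n<n_1$ we have $\theta_n\ge1$, and so $\|T(\zeta_n)^{-1}\|=(|1+\zeta_n|+1+\alpha)/\alpha\le5\theta_n/\alpha$. Comparison with the integral of a decreasing function gives

$$\sum_{n<n_1}\log\|T(\zeta_n)^{-1}\|\le\omega\int_0^{u_1}\log\frac{5u^{-a}}\alpha\,du.\tag{2.1}$$

For $n_1\le n\le n_2$, the points $\zeta_n$ move monotonically along a segment of length at most $2\Theta$. Their real parts and increments tend to zero uniformly as $j\to\infty$. Thus Lemma 2.4 applies for large $j$. By uniform continuity of $\log|r_+|$ on $\mathcal R$ and convergence of Riemann sums,

$$\log\|T(\zeta_{n_2})\cdots T(\zeta_{n_1})\|\ge\omega\int_{u_1}^{u_2}\log\rho(u^{-a})\,du-o(\omega).$$

Together with (2.1), this gives $\log\|T(\zeta_{n_2})\cdots T(\zeta_1)\|\ge J\omega-o(\omega)$.

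**Step 2: generic starting points.** Since $n_2\le u_2\omega$, there is $c>0$ such that the bounded linear map $(x_0,x_1)\mapsto x_n$ has norm at least $e^{2cn}$ for infinitely many $n$. Moreover,

$$x_n=\frac{\tau_n\bar x_n-\tau_{n-1}\bar x_{n-1}}{\lambda_n},\qquad\frac{\tau_n}{\lambda_n}\le n^2.$$

Hence the maps $(x_0,x_1)\mapsto e^{-cn}\bar x_n$ are not uniformly bounded. The Banach–Steinhaus theorem gives the assertion for $(\bar x_n)$. The assertion for $(x_n)$ follows from $\|\bar x_n\|\le\max_{k\le n}\|x_k\|$. ∎

**Remark 2.6.** In terms of Fourier coefficients, $A$ is the transport operator $\mathrm{Id}+d/dt$ on real periodic functions of mean zero. In particular, it has compact resolvent. Taking its product with any other instance of Problem 2.1 that satisfies Hypotheses 2.3 gives divergent examples with nontrivial constraints.

## 3 Convergence below the threshold

We first reduce convergence to square summability of the increments. This reduction is indicated in [10, Remark 2.7]. We include its proof because we use it without the parameter restrictions of that paper.

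**Lemma 3.1.** *Let Hypotheses 2.3 hold, and suppose that the iterates of Algorithm 2.2 satisfy $\sum_n\|x_{n+1}-x_n\|^2<+\infty$. Then $\|x_n-u\|$ converges for each $u\in Z$, and $(\bar x_n)$ converges weakly to a point of $Z$. If $A$ is strongly monotone, then $(x_n)$ converges strongly to the unique point of $Z$.*

*Proof.* Let $\gamma\ge0$ be a modulus of strong monotonicity of $A$, with $\gamma=0$ allowed. Take $y=v+Du+p$ with $v\in Au$ and $p\in N_M(u)$. Put $d_n=\|x_n-u\|^2$ and $\Delta_n=x_n-x_{n-1}$. Monotonicity of $A$ gives

$$2\langle x_{n+1}-u,\Delta_{n+1}-\alpha\Delta_n\rangle+2\gamma\lambda_nd_{n+1}\le2\lambda_n\langle u-x_{n+1},Dx_n-Du+\beta_nBx_n+y-p\rangle.$$

The first term is at least $d_{n+1}-d_n-\alpha(d_n-d_{n-1})-2\alpha\|\Delta_n\|^2$. For the right-hand side, cocoercivity and Young's inequality give

$$\begin{aligned}
2\langle u-x_{n+1},Dx_n-Du\rangle&\le\tfrac1{2\eta}\|\Delta_{n+1}\|^2,\\
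2\langle u-x_{n+1},Bx_n\rangle&\le\langle u-x_n,Bx_n\rangle+\tfrac1\mu\|\Delta_{n+1}\|^2,\\
2\lambda_n\langle u-x_{n+1},y-p\rangle&\le2\lambda_n\langle u-x_n,y-p\rangle+\|\Delta_{n+1}\|^2+\lambda_n^2\|y-p\|^2.
\end{aligned}$$

Furthermore,

$$\lambda_n\beta_n\langle u-x_n,Bx_n\rangle+2\lambda_n\langle x_n-u,p\rangle\le\lambda_n\beta_n\Big[\varphi_B\Big(u,\frac{2p}{\beta_n}\Big)-\sigma_M\Big(\frac{2p}{\beta_n}\Big)\Big].$$

Since $(\lambda_n\beta_n)$ is bounded and $(\mathrm H_2)$ holds, there is a nonnegative sequence $(\delta_n)\in\ell^1$ with

$$d_{n+1}-d_n+2\gamma\lambda_nd_{n+1}\le\alpha(d_n-d_{n-1})+2\lambda_n\langle u-x_n,y\rangle+\delta_n.\tag{3.1}$$

For $u\in Z$ take $y=0$. By Lemma 1.2, $(d_n)$ converges and $\gamma\sum_n\lambda_nd_{n+1}<+\infty$. If $\gamma>0$, this forces $d_n\to0$.

In particular, $(x_n)$ is bounded. Summing (3.1) for a general pair $(u,y)$ and dividing by $\tau_n$ gives $\liminf_n\langle u-\bar x_n,y\rangle\ge0$. As $A+D+N_M$ is maximally monotone, every weak sequential cluster point of $(\bar x_n)$ lies in $Z$. Lemma 1.1 completes the proof. ∎

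On the unit circle, $\operatorname{Re}P$ is negative near $1$ when $\alpha>1/3$, by (1.4). This is why the usual energy estimate stops at $1/3$. The next lemma provides a curve that replaces the circle. It is the only place where the assumption $\alpha<\alpha^*(a)$ enters.

**Lemma 3.2.** *Let $0\le\alpha<\alpha^*(a)$. There are $c>0$ and an even trigonometric polynomial $g\ge0$ with $g(0)=0$ such that*

$$\operatorname{Re}\Big[\big(1+ig'(t)\big)^aP\big(e^{g(t)+it}\big)\Big]\ge ct^2\qquad\text{for }|t|\le\pi.\tag{3.2}$$

*Proof.* On the strip $\Sigma=\{0<\operatorname{Im}\xi<\pi\}$ define, with principal arguments,

$$\vartheta(\xi):=-\arg(1-e^\xi)-\arg(1-\alpha e^\xi)\in(0,2\pi).$$

Then $P(e^\xi)=|P(e^\xi)|e^{-i\vartheta(\xi)}$. The function $\vartheta$ is strictly increasing in $\alpha$, and it extends continuously by $0$ to the line $\operatorname{Im}\xi=\pi$. For $0<t\le\pi$, the left-hand side of (3.2) is positive as soon as

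$$\vartheta(g(t)+it)-a\arctan g'(t)<\frac\pi2,\tag{3.3}$$

because the expression in (3.3) always exceeds $-\pi/2$. We first construct a piecewise smooth solution of (3.3).

**Step 1: the arc near $t=0$.** Let $g$ be even and of class $C^3$, with $g(0)=0$. By (1.4), the left-hand side of (3.2) equals

$$\tfrac12\big[(2a-1)(1-\alpha)g''(0)+1-3\alpha\big]t^2+O(|t|^3),\tag{3.4}$$

with a remainder that is uniform on bounded subsets of $C^3$. For $g_0(t):=t^2/(2a-1)$, the bracket equals $3-5\alpha>0$. The expression in (3.3) then has positive cosine and tends to $\pi/2$ as $t\downarrow0$. Hence $g_0$ satisfies (3.3) for all small $t>0$.

**Step 2: a first integral.** Fix $\tilde\alpha\in(\alpha,\alpha^*(a))$ and mark the objects associated with $\tilde\alpha$ by a tilde. On $\Sigma$ put

$$\chi:=s\Big(\tilde\vartheta-\frac\pi2\Big),\qquad f(\xi):=|\tilde P(e^\xi)|^{-s}e^{i\chi(\xi)}.$$

Thus $f$ is a holomorphic branch of $(i\tilde P(e^\xi))^{-s}$. Let $F$ be the real part of a primitive of $f$. In the coordinates $\xi=x+it$,

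$$dF=|f|\,(\cos\chi\,dx-\sin\chi\,dt).\tag{3.5}$$

Since $|f|=O(e^{-2sx})$ as $x\to+\infty$, the function $F$ tends to a constant $F_\infty$, uniformly in $t$. We claim that

$$F(g_0(t)+it)<F_\infty\quad\text{for all small }t>0,\tag{3.6}$$

and that

$$F(\xi)>F_\infty\quad\text{whenever }\chi(\xi)=\pi/2.\tag{3.7}$$

To prove (3.6), note that $f=\theta^{-s}$ on the curve $\tilde\xi(\theta)$ of Section 1.2. Integration by parts, with boundary terms controlled by (1.6) and (1.7), gives

$$F_\infty-F(\tilde\xi(\theta))=-\int_\theta^\infty u^{-s}\,d\log\tilde\rho(u)\longrightarrow-I(\tilde\alpha)>0\quad\text{as }\theta\downarrow0.$$

By (1.6), the points $\tilde\xi((1-\tilde\alpha)t)$ and $g_0(t)+it$ are $O(t^2)$ apart. On the segment joining them, $|f|=O(t^{-s})$. As $s<2$, (3.6) follows.

To prove (3.7), observe that the quadratic polynomial $\tilde P$ maps the upper half-plane conformally onto $\mathbb C\setminus[-\tilde\zeta_*,+\infty)$. This set is invariant under multiplication by $e^\tau$ for $\tau\ge0$. So there is a path $(\xi_\tau)_{\tau\ge0}$ in $\Sigma$, starting at $\xi$, with $\tilde P(e^{\xi_\tau})=e^\tau\tilde P(e^\xi)$. Along it, $\chi=\pi/2$ and $\operatorname{Re}\xi_\tau\to+\infty$. With $w=e^{\xi_\tau}$,

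$$\Big(\frac{d\xi_\tau}{d\tau}\Big)^{-1}=\frac{w\tilde P'(w)}{\tilde P(w)}=2+\frac1{w-1}+\frac1{\tilde\alpha w-1}.$$

This number has negative imaginary part, so $\operatorname{Im}\xi_\tau$ increases strictly. By (3.5), $F$ decreases strictly to $F_\infty$ along the path, which proves (3.7).

**Step 3: the middle arc.** By (1.4) and $g_0(t)\ge t^2$, we have $\operatorname{Re}\tilde P(e^{g_0(t)+it})<0$ for small $t>0$. Thus $\chi(g_0(t)+it)$ is positive and tends to zero as $t\downarrow0$. Choose $t_0>0$ so small that $g_0$ satisfies (3.3), (3.6) and $0<\chi<\pi/2$ on $(0,t_0]$.

Put $g=g_0$ on $[0,t_0]$, and continue $g$ by the equation

$$g'(t)=\tan\chi(g(t)+it).$$

Let $[t_0,t_1)$ be the maximal interval on which the curve stays in $\{\xi\in\Sigma:0<\chi(\xi)<\pi/2\}$. On this interval $g$ increases. By (3.5) and (3.6), $F(g(t)+it)$ is a constant smaller than $F_\infty$. Hence $g$ is bounded and extends continuously to $t_1$.

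We have $t_1<\pi$, since $\tilde\vartheta=0$ on $\operatorname{Im}\xi=\pi$. By (3.7), $\chi\ne\pi/2$ at the endpoint. Therefore $\chi(g(t_1)+it_1)=0$. On $[t_0,t_1]$ we have $a\arctan g'=\tilde\vartheta-\pi/2>\vartheta-\pi/2$, which is (3.3).

**Step 4: the last arc.** Put $g=g(t_1)$ on $[t_1,\pi]$ and $R=e^{g(t_1)}>1$. On the circle $|w|=R$,

$$\operatorname{Re}\tilde P(w)=2\tilde\alpha x^2-(1+\tilde\alpha)x+1-\tilde\alpha R^2,\qquad x=\operatorname{Re}w.$$

This convex function of $x$ is negative at $x=1$ and vanishes at $x=R\cos t_1$. Also $R\cos t_1<1$, because $-\arg(1-Re^{it_1})<\tilde\vartheta=\pi/2$. Thus $\operatorname{Re}\tilde P(Re^{it})>0$ for $t_1<t\le\pi$. By continuity from $t=\pi$, we get $\tilde\vartheta<\pi/2$ on this arc. So (3.3) holds there as well.

**Step 5: smoothing.** Condition (3.3) is a strict lower bound for $\arctan g'$ which depends continuously on $(t,g)$, and both one-sided derivatives satisfy it. It therefore persists when $g$ is mollified slightly near $t_0$ and $t_1$. The even $2\pi$-periodic extension of the resulting function is smooth, equals $g_0$ near $0$, and is positive on $(0,\pi]$.

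Its Fourier partial sums, minus their values at $0$, converge to it in $C^3$. Those of large order are nonnegative and satisfy (3.2). Near $0$ this follows from $g''(0)>0$ and (3.4), and elsewhere from compactness. ∎

**Proposition 3.3.** *Let $0\le\alpha<\alpha^*(a)$. There is an injective holomorphic function $\psi$ on a neighbourhood of $\overline{\mathbb D}$, with real Taylor coefficients, such that $\psi$ and $q(z):=\psi(z)/(z\psi'(z))$ satisfy:*

(i) *$\psi(0)=0$, $\psi(1)=1$ and $\mathbb D\subseteq\psi(\mathbb D)$;*

(ii) *$\operatorname{Re}q>0$ on $\overline{\mathbb D}$;*

(iii) *for some $c_1>0$ and all $|z|=1$, $\ \operatorname{Re}[q(z)^aP(\psi(z))]\ge c_1|1-z|^2$.*

*Proof.* With $g$ from Lemma 3.2, the domain $U=\{re^{it}:0\le r<e^{g(t)}\}$ contains $\mathbb D$, is symmetric about the real axis, and is bounded by an analytic Jordan curve through $1$. Let $\psi\colon\mathbb D\to U$ be the Riemann map with $\psi(0)=0$ and $\psi'(0)>0$. Symmetry and (F1) give the stated regularity and (i).

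Write $\psi(e^{i\phi})=e^{g(t)+it}$, where $t=t(\phi)$, $t(0)=0$ and $dt/d\phi>0$. Differentiation gives

$$\frac1{q(e^{i\phi})}=\big(1-ig'(t)\big)\frac{dt}{d\phi}.$$

So $q(e^{i\phi})$ is a positive multiple of $1+ig'(t)$. The minimum principle gives (ii). Finally, (3.2) gives (iii), since $|t|$ is comparable with $|1-e^{i\phi}|$ for $|\phi|\le\pi$. ∎

We next describe how the weights $n^\nu$ behave under the substitution $w=\psi(z)$. For $0\le\nu\le1$, define operators on formal series without constant term by

$$[\Lambda_\nu X]_n:=n^\nu[X]_n,\qquad L_\nu(X\circ\psi):=(\Lambda_\nu X)\circ\psi.$$

The operator $L_\nu$ acts on coefficients through a real lower triangular matrix.

**Lemma 3.4.** *For each $\nu\in[0,1]$ there are $C>0$ and $\varrho\in(0,1)$ such that, for every series $G$ without constant term and all $k\ge1$,*

$$\big\|k^{-\nu}[L_\nu G]_k-[q^\nu G]_k\big\|\le\frac Ck\sum_{j=1}^k\varrho^{k-j}\|[G]_j\|.$$

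*Proof.* Choose $R>1$ such that $\psi$ is injective and holomorphic, and $\operatorname{Re}q\ge c_0>0$, near the disc $|z|\le R$. We first show that, for $j\ge1$,

$$L_\nu z^j=z^j\big(j^\nu q^\nu+f_j\big),\quad\text{with }f_j\text{ holomorphic and }|f_j|\le Cj^{\nu-1}\text{ on }|z|<R.\tag{3.8}$$

For $\nu\in\{0,1\}$ this holds with $f_j=0$. Let $0<\nu<1$, and let $\phi_t(z)$ solve $\partial_t\phi_t=-\phi_tq(\phi_t)$ with $\phi_0(z)=z$. This flow stays in the disc, depends holomorphically on $z$, and satisfies $\psi\circ\phi_t=e^{-t}\psi$. Moreover, $\phi_t(z)=ze^{-Q_t(z)}$ with $Q_t=\int_0^tq\circ\phi_\tau\,d\tau$, and

$$\operatorname{Re}Q_t\ge c_0t,\qquad|Q_t-tq|\le Ct^2.$$

We use the formula

$$x^\nu=\frac\nu{\Gamma(1-\nu)}\int_0^\infty(1-e^{-tx})\,t^{-1-\nu}\,dt,\qquad\operatorname{Re}x>0.\tag{3.9}$$

Applying it termwise to the Taylor series of $(\psi^{-1})^j$, we find, for $z$ near $0$,

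$$L_\nu z^j=\frac{\nu\,z^j}{\Gamma(1-\nu)}\int_0^\infty\big(1-e^{-jQ_t(z)}\big)\,t^{-1-\nu}\,dt.$$

The right-hand side is holomorphic on $|z|<R$. Subtracting (3.9) with $x=jq(z)$ gives

$$|f_j(z)|\le C\int_0^\infty jt^2e^{-c_0jt}\,t^{-1-\nu}\,dt=C'j^{\nu-1},$$

which proves (3.8).

By Cauchy's estimates, for $1\le j\le k$,

$$\big|k^{-\nu}[L_\nu z^j]_k-[q^\nu]_{k-j}\big|\le C\Big(\frac{k-j}k+\frac1j\Big)R^{j-k}\le\frac{2C(1+k-j)}k\,R^{j-k}.$$

The lemma follows for any $\varrho\in(1/R,1)$. ∎

We can now show that the range of $\alpha$ in Theorem 2.5 is optimal, apart from its endpoint.

**Theorem 3.5.** *Let $1/2<a\le1$ and $0\le\alpha<\alpha^*(a)$. There is $\varepsilon(\alpha,a)>0$ with the following property. Suppose that the parameters of Algorithm 2.2 satisfy either $b<a$, or $b=a$ and $\lambda\beta<\varepsilon(\alpha,a)\mu$. Then, for every instance of Problem 2.1 satisfying Hypotheses 2.3 and all $x_0,x_1\in\mathcal H$:*

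(i) *$\sum_n\|x_{n+1}-x_n\|^2<+\infty$, and $\|x_n-u\|$ converges for each $u\in Z$;*

(ii) *$(\bar x_n)$ converges weakly to a point of $Z$;*

(iii) *if $A$ is strongly monotone, $(x_n)$ converges strongly to the unique point of $Z$.*

*For $a=1$ one may take $\varepsilon(\alpha,1)=2(1-\alpha)^2(1-2\alpha)$.*

*Proof.* Take $\psi$, $q$ and $c_1$ with the properties in Proposition 3.3. For $0\le\nu\le1$ write

$$q^\nu\psi=\kappa_\nu+(1-z)h_\nu,\qquad\kappa_\nu:=q(1)^\nu>0.$$

The function $h_\nu$ is holomorphic near $\overline{\mathbb D}$, and $h_\nu(0)\ne0$. Let $\|h_\nu\|_\infty$ be its maximum modulus on $\overline{\mathbb D}$, and set

$$\varepsilon(\alpha,a):=\frac{4c_1\kappa_a}{\|h_a\|_\infty^2}.\tag{3.10}$$

By Lemma 3.1, it suffices to prove that the increments are square summable.

**Step 1: reduction to linear operators.** After a translation we may assume $0\in Z$. Write $0=v+D0+p$ with $v\in A0$ and $p\in N_M(0)$. Then $B$ and $D_0:=D-D0$ are linear, and $A_0:=A-v$ is monotone with linear graph.

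Cocoercivity of $B$ means $\|\mathrm{Id}-2\mu B\|\le1$, so it passes to the adjoint. Also, finiteness of the first term in $(\mathrm H_2)$ gives $\sup_x\{\langle p,x\rangle/\beta-\langle Bx,x\rangle\}<+\infty$. Replacing $x$ by its real multiples, we obtain a constant $C$ such that

$$\mu\|B^*x\|^2\le\langle Bx,x\rangle\quad\text{and}\quad\langle p,x\rangle^2\le C\langle Bx,x\rangle\qquad\text{for all }x\in\mathcal H.\tag{3.11}$$

With suitable $v_{n+1}\in A_0x_{n+1}$, the algorithm reads

$$n^a\big(x_{n+1}-(1+\alpha)x_n+\alpha x_{n-1}\big)+\lambda v_{n+1}+\lambda\beta n^bBx_n+\lambda D_0x_n=\lambda p.$$

**Step 2: substitution.** Consider the formal series $X=\sum_{n\ge1}x_{n+1}w^n$ and $V=\sum_{n\ge1}v_{n+1}w^n$. The recursion becomes

$$\Lambda_a(PX)+\lambda V+\lambda\beta B\Lambda_b(wX)+\lambda D_0(wX)=\frac{\lambda w}{1-w}\,p+E,$$

where $E$ is a polynomial of degree at most $2$, with $E(0)=0$, which accounts for the starting points. Put $Y=X\circ\psi=\sum_{k\ge1}y_kz^k$ and $W=V\circ\psi$. Then

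$$L_a\big((P\circ\psi)Y\big)+\lambda W+\lambda\beta BL_b(\psi Y)+\lambda D_0(\psi Y)=\frac{\lambda\psi}{1-\psi}\,p+E\circ\psi.\tag{3.12}$$

Each pair $(y_k,[W]_k)$ is a finite real linear combination of the pairs $(x_{n+1},v_{n+1})$. It therefore lies in $\operatorname{Gr}A_0$, and $\langle[W]_k,y_k\rangle\ge0$.

**Step 3: the energy estimate.** Put $y_0=0$ and $Y_K=\sum_{k\le K}y_kz^k$, and define

$$\mathcal E_K:=\|(1-z)Y_K\|_2^2=\sum_{k=1}^K\|y_k-y_{k-1}\|^2+\|y_K\|^2,$$

$$\mathcal B_K:=\sum_{k=1}^K\lambda_k\beta_k\langle By_k,y_k\rangle,\qquad S_K:=\sum_{k=1}^Kk^{-2a}\|y_k\|^2.$$

We take the inner product of the $k$-th coefficient of (3.12) with $k^{-a}y_k$ and sum over $1\le k\le K$. These coefficients do not change when $Y$ is replaced by $Y_K$. The term $\lambda W$ contributes a nonnegative amount. In estimating the others, $C$ denotes constants independent of $K$.

*The inertial term.* By Parseval's identity in the complexification of $\mathcal H$ and Proposition 3.3(iii),

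$$\sum_{k=1}^K\big\langle[q^a(P\circ\psi)Y]_k,y_k\big\rangle=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}[q^a(P\circ\psi)](e^{it})\,\|Y_K(e^{it})\|^2\,dt\ge c_1\mathcal E_K.$$

Since $P(\psi(1))=0$, we also have $\|(P\circ\psi)Y_K\|_2^2\le C\mathcal E_K$. Lemma 3.4, Young's convolution inequality and $k^{-1}\le k^{-a}$ show that the first term of (3.12) contributes at least

$$c_1\mathcal E_K-C\sqrt{\mathcal E_KS_K}.\tag{3.13}$$

*The penalty term.* By Lemma 3.4,

$$k^{-b}[L_b(\psi Y)]_k=\kappa_by_k+e_k+e_k',\qquad e_k:=[h_b(1-z)Y]_k,$$

where $(\|e_k'\|)$ is dominated by the convolution of $(\|y_k\|/k)$ with a fixed summable sequence indexed by the nonnegative integers. Hence

$$\sum_{k=1}^K\|e_k\|^2\le\|h_b\|_\infty^2\,\mathcal E_K,\qquad\sum_{k=1}^K\|e_k'\|^2\le CS_K.$$

For $0<\delta<1/2$, the first inequality in (3.11) and Young's inequality give

$$\big\langle B(\kappa_by_k+e_k+e_k'),y_k\big\rangle\ge\delta\kappa_b\langle By_k,y_k\rangle-\frac{\|e_k\|^2}{4(1-2\delta)\kappa_b\mu}-\frac{\|e_k'\|^2}{4\delta\kappa_b\mu}.$$

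In both cases of the theorem, $\lim_k\lambda_k\beta_k<4c_1\kappa_b\mu/\|h_b\|_\infty^2$. We can thus fix $\delta$ and $c_2<c_1$ with

$$\frac{\lambda_k\beta_k\|h_b\|_\infty^2}{4(1-2\delta)\kappa_b\mu}\le c_2$$

for all but finitely many $k$. The exceptional indices contribute a bounded amount. So the penalty term contributes at least

$$\delta\kappa_b\mathcal B_K-c_2\mathcal E_K-C(1+S_K).\tag{3.14}$$

*The term with $D_0$.* The same argument applies with $B$, $\mu$, $b$, $\lambda_k\beta_k$ replaced by $D_0$, $\eta$, $0$, $\lambda_k$. Since $\lambda_k\to0$, this term contributes at least

$$-\tfrac12(c_1-c_2)\mathcal E_K-C(1+S_K).\tag{3.15}$$

*The right-hand side.* By injectivity of $\psi$, the function $(1-z)\psi/(1-\psi)$ is holomorphic near $\overline{\mathbb D}$. Hence $\psi/(1-\psi)$ has bounded coefficients. Also $\|E\circ\psi\|_2<+\infty$. By (3.11) and the Cauchy–Schwarz inequality, the right-hand side contributes at most

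$$C\Big(\sum_{k\ge1}k^{-a-b}\Big)^{1/2}\sqrt{\mathcal B_K}+C\sqrt{S_K}.\tag{3.16}$$

The series converges because $a+b>1$.

Combining (3.13)–(3.16), we arrive at

$$\tfrac12(c_1-c_2)\mathcal E_K+\delta\kappa_b\mathcal B_K\le C\big(1+S_K+\sqrt{\mathcal E_KS_K}+\sqrt{\mathcal B_K}\big).$$

It follows that $\mathcal E_K\le C(1+S_K)$. Since $\|y_K\|^2\le\mathcal E_K$,

$$S_K-S_{K-1}\le CK^{-2a}(1+S_K).$$

For large $K$ this gives $1+S_K\le(1-CK^{-2a})^{-1}(1+S_{K-1})$. As $2a>1$, the sequence $(S_K)$ is bounded, and so is $(\mathcal E_K)$. In particular, $\|(1-z)Y\|_2<+\infty$.

**Step 4: return to the iterates.** Since $\psi(1)=1$, we also have $\|(1-\psi)Y\|_2<+\infty$. By Proposition 3.3(i), $\psi^{-1}$ maps $\mathbb D$ into $\mathbb D$ and fixes $0$. Therefore (F2) yields

$$\sum_{n\ge2}\|x_{n+1}-x_n\|^2\le\|(1-w)X\|_2^2=\big\|\big((1-\psi)Y\big)\circ\psi^{-1}\big\|_2^2<+\infty.$$

Lemma 3.1 now gives (i)–(iii).

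**Step 5: the constant for $a=1$.** For $\alpha<1/2$, the Möbius map

$$\psi(z)=\frac z{1-\alpha+\alpha z},\qquad\text{for which}\qquad q(z)=1+\frac{\alpha z}{1-\alpha},$$

has all the properties in Proposition 3.3. Indeed, its pole, if any, lies outside $\overline{\mathbb D}$, we have $|\psi|\ge1$ on the unit circle, and $\operatorname{Re}q>0$ on $\overline{\mathbb D}$. For $|z|=1$,

$$\operatorname{Re}[q(z)P(\psi(z))]=\operatorname{Re}\frac{(1-\alpha)(1-z)}{1-\alpha+\alpha z}\ge\frac{(1-\alpha)(1-2\alpha)}2\,|1-z|^2.\tag{3.17}$$

Since $q\psi=z/(1-\alpha)$, we have $\kappa_1=\|h_1\|_\infty=1/(1-\alpha)$. Formula (3.10) gives $\varepsilon(\alpha,1)=2(1-\alpha)^2(1-2\alpha)$. ∎

**Remark 3.6.** For affine problems with constant $\alpha$, $\lambda_n=\lambda/n$ and $\beta_n=\beta n$, the requirement $\lambda\beta<\mu(1-3\alpha)$ of [10] is thus replaced by the weaker one

$$\lambda\beta<2\mu(1-\alpha)^2(1-2\alpha).$$

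The fraction in (3.17) is the symbol of the proximal point method with relaxation factor $1/(1-\alpha)$. So $\alpha^*(1)=1/2$ corresponds to the familiar bound $2$ on relaxation.

**Remark 3.7.** Theorem 3.5 concerns exact iterates. If $\alpha>1/3$, then $\rho(\theta)>1$ for small $\theta$. Lemma 2.4 shows that, in the example of Theorem 2.5, an error made at a late step $n$ in a suitable coordinate is amplified by a factor exponential in $n$, even when $\alpha<\alpha^*(a)$. The convergence proof uses both the affine structure and the exact power form of the parameters, and we make no claim without them. The critical case $\alpha=\alpha^*(a)$ is left open.
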